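\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rmq}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Sr}{\Sigma_N^{\rho}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}_N}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A short proof of the variance bound and the oracle inequality\\ for Sinkhorn barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}

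\begin{document}
\maketitle

\begin{abstract}
Bigot, Cazelles and Papadakis bounded the mean squared error of the Sinkhorn barycenter of $n$ random measures, each observed through a finite sample. They also obtained an oracle inequality for the Goldenshluger--Lepski choice of the regularization parameter. We give a short proof of both results, with better constants. An exact expansion of the transport cost in its two marginals lets us compare the estimator with its target in one step, and leaves only averages of bounded iid vectors to control. The proof needs no dual problem, Hessian, resampling argument or intermediate barycenter. We also correct a misplaced infimum in the original constant, and show by an example that a correction is necessary.
\end{abstract}

\section{Introduction}

\subsection{Motivations}

Suppose that each of $n$ subjects provides a point cloud drawn from its own random distribution. When the clouds are not aligned, as happens in flow cytometry, their Euclidean average has spurious modes. The remedy studied in \cite{BCP} is to bin the data on a grid and to average them with respect to an entropy regularized transport cost.

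The theory in \cite{BCP} consists of a variance bound for this estimator (Theorem 3.2 there) and an oracle inequality for a data-driven amount of regularization (Theorem 4.1 there). Their proofs rely on three appendices. Our aim is to derive both from one elementary inequality.

\subsection{Related works}

Probability measures on a grid $\{x_1,\dots,x_N\}$ are identified with points of the simplex $\Sigma_N\subset\R^N$. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the sum of the absolute values of the entries, and $\Pi(r,q)$ for the set of non-negative matrices with row sums $r$ and column sums $q$. The cost $C$ is any symmetric non-negative matrix, for instance $C_{m\ell}=|x_m-x_\ell|^2$. For $\eps\ge0$, the regularized transport cost of \cite{Cuturi}, denoted by $W^2_{2,\eps}$ in \cite{BCP}, is
\begin{equation}\label{eq:W}
W_\eps(r,q)=\min_{U\in\Pi(r,q)}\ \langle C,U\rangle+\eps\sum_{m,\ell}U_{m\ell}\log U_{m\ell}.
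\end{equation}

\subsubsection{The original proof and later simplifications}

In \cite{BCP}, strong convexity of $W_\eps(\cdot,q)$ is obtained from the spectrum of the Hessian of its Legendre transform. Lipschitz continuity is obtained by comparing dual variables with $c$-transforms. The error is then split at the barycenter of the $n$ unobserved measures. One part is handled by the replace-one stability argument of \cite{SSSS}, and the other by a separate perturbation argument. Dvinskikh \cite{Dvinskikh} also relies on \cite{SSSS}, for measures that are observed exactly.

The closest later work that we know is by Chizat \cite{Chizat}. He makes strong convexity immediate by writing the cost as an entropy plus a functional that is convex by duality \cite[Proposition 2.4]{Chizat}. He also obtains a sampling rate in the continuous setting for a fixed finite family of measures.

\subsubsection{Origin of the tools}

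The tools used below are classical. Identity \eqref{eq:identity} is a form of Csisz\'ar's Pythagorean identity \cite{Csiszar}, and related entropy computations give the stability of optimal plans in \cite{EN,CCGT}. Bounding the error of a minimizer by the gradient error at the true solution is standard in stochastic programming; see \cite[Lemma 6]{Milz}. A symmetrized Bregman divergence is used for penalized barycenters in \cite{BCPpen}. Our derivation of the optimality condition follows the first-variation argument of \cite{Feydy}, reproduced in \cite[Proposition 2.2]{Chizat}. The deterministic part of the oracle inequality is the argument of Lacour and Massart \cite{LM}, as in \cite{BCP}.

\subsection{Contributions}

\subsubsection{One comparison for both levels of sampling}

Inserting the results of \cite{Chizat,Milz} into the original proof shortens it, but keeps its structure. One still establishes convexity, differentiability and Lipschitz continuity through the dual problem, and one still makes two comparisons through an intermediate barycenter.

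We instead expand $W_\eps$ in both marginals at once, directly from the form of the optimal plan. Adding this expansion to its reverse cancels the values of $W_\eps$ and treats the sampling of the measures and of the points together. The outcome is the bound \eqref{eq:path}, valid for every realization of the data. Its expectation is the variance bound, and its tails give the oracle inequality. Beyond calculus, we use only Pinsker's inequality and, for the tails, the bounded differences inequality.

\subsubsection{A correction to the constant}

Set $d_{mk}=\max_{\ell}|C_{m\ell}-C_{k\ell}|$ and
\begin{equation}\label{eq:L}
L_{\rho,\eps}=\min_{1\le k\le N}\Big(\sum_{m=1}^N\big(2\eps\log N+d_{mk}-\eps\log\rho\big)^2\Big)^{1/2}.
\end{equation}
In \cite[(3.5)]{BCP}, the infimum over $k$ is printed inside the sum. There it is attained at $k=m$, so the cost disappears from the formula. With that literal reading both theorems are false, as Appendix \ref{app:example} shows. The proof in \cite{BCP} sets one coordinate of a dual variable to zero, which allows a single index $k$ for all $m$. It therefore leads to \eqref{eq:L}, and we use this constant throughout.

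\subsection{Organization of the paper}

Section \ref{sec:var} treats the variance and Section \ref{sec:GL} the oracle inequality. Section \ref{sec:concl} is a brief conclusion. The two auxiliary results are proved in Appendices \ref{app:lemma} and \ref{app:conc}. The example of Appendix \ref{app:example} is not needed for the proofs.

\section{Sinkhorn barycenters of sampled random measures}\label{sec:var}

\subsection{The estimator and its variance}

The statistical model is that of \cite{BCP}.

\begin{defi}\label{def:bar}
Fix $0<\rho<1/N$ and a law $\P$ on $\Sr=\{r\in\Sigma_N:\min_m r_m\ge\rho\}$. Draw $q_1,\dots,q_n$ independently from $\P$. Given $q_i$, draw $p_i$ independent points from $q_i$, and call $\tilde q_i$ their empirical measure. Put $p=\min_i p_i$ and $\hat q_i=(1-\rho N)\tilde q_i+\rho\one\in\Sr$, where $\one=(1,\dots,1)$. For $\eps>0$, the population and empirical Sinkhorn barycenters are
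\[
r^\eps=\argmin_{r\in\Sr}\ \E_{q\sim\P}\,W_\eps(r,q),
\qquad
\hat r^\eps=\argmin_{r\in\Sr}\ \frac1n\sum_{i=1}^nW_\eps(r,\hat q_i).
\]
\end{defi}

\begin{thm}\label{th:var}
For every $\eps>0$,
\begin{equation}\label{eq:var}
\E|\hat r^\eps-r^\eps|^2\le\frac{L_{\rho,\eps}^2}{4\eps^2n}+\frac{2L_{\rho,\eps}}{\eps}\Big(\frac1{\sqrt p}+\rho N\Big).
\end{equation}
\end{thm}

\begin{rmq}
Term by term, \eqref{eq:var} implies the bound of \cite[Theorem 3.2]{BCP}, namely
\begin{equation}\label{eq:varBCP}
\E|\hat r^\eps-r^\eps|^2\le\frac{16L_{\rho,\eps}^2}{\eps^2n}+\frac{2L_{\rho,\eps}}{\eps}\bigg(\sqrt{\frac Np}+2\rho(N+\sqrt N)\bigg).
\end{equation}
The term in $n$ is smaller by a factor $64$, and the term in $p$ by a factor $\sqrt N$.
\end{rmq}

\subsection{Proof of Theorem \ref{th:var}}

Write $L=L_{\rho,\eps}$. All that we need about transport is the following lemma, proved in Appendix \ref{app:lemma}.

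\begin{lemma}\label{lem:key}
There are continuous maps $f,g:\Sr\times\Sr\to\R^N$, with $|f|\le L$ and $|g|\le L$, such that for all $r,q,r',q'\in\Sr$,
\begin{equation}\label{eq:key}
W_\eps(r',q')\ge W_\eps(r,q)+\langle f(r,q),r'-r\rangle+\langle g(r,q),q'-q\rangle+\eps|r'-r|^2.
\end{equation}
Moreover, if $\Q$ is a law on $\Sr$ and $r$ minimizes $\E_{q\sim\Q}W_\eps(\cdot,q)$ over $\Sr$, then
\begin{equation}\label{eq:opt}
\langle\E_{q\sim\Q}f(r,q),\,s-r\rangle\ge0\qquad\text{for all }s\in\Sr.
\end{equation}
\end{lemma}

By \eqref{eq:key}, $W_\eps$ is Lipschitz on $\Sr\times\Sr$ and strictly convex in $r$. The barycenters of Definition \ref{def:bar} therefore exist and are unique.

Abbreviate $r=r^\eps$, $\hat r=\hat r^\eps$ and $\delta=|\hat r-r|$, and set
\[
f^i=f(r,q_i),\qquad \hat f^i=f(\hat r,\hat q_i),\qquad
Z_\eps=\Big|\frac1n\sum_{i=1}^nf^i-\E f^1\Big|.
\]
Apply \eqref{eq:key} from $(r,q_i)$ to $(\hat r,\hat q_i)$, then in the reverse direction, and add. The values of $W_\eps$ cancel, and $|g|\le L$ gives
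\begin{equation}\label{eq:mono}
2\eps\delta^2\le\langle\hat f^i-f^i,\hat r-r\rangle+2L|\hat q_i-q_i|.
\end{equation}
Condition \eqref{eq:opt}, for the empirical law of the $\hat q_i$ and for $\P$, yields
\[
\Big\langle\frac1n\sum_{i=1}^n\hat f^i,\hat r-r\Big\rangle\le0\le\langle\E f^1,\hat r-r\rangle.
\]
So the average over $i$ of the inner products in \eqref{eq:mono} is at most $Z_\eps\delta\le\eps\delta^2+Z_\eps^2/(4\eps)$. Also $|\hat q_i-\tilde q_i|=\rho N\,|\tilde q_i-\one/N|\le\rho N$, because $|\tilde q_i-\one/N|^2=|\tilde q_i|^2-1/N$. Averaging \eqref{eq:mono} thus gives
\begin{equation}\label{eq:path}
|\hat r^\eps-r^\eps|^2\le\frac{Z_\eps^2}{4\eps^2}+\frac{2L}{\eps}\Big(\frac1n\sum_{i=1}^n|\tilde q_i-q_i|+\rho N\Big).
\end{equation}

Since $r$ is deterministic, the vectors $f^i$ are iid, and their norm is at most $L$. Given $q_i$, the vector $\tilde q_i$ is an average of $p_i$ iid unit vectors with mean $q_i$. Hence
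\begin{equation}\label{eq:moments}
\E Z_\eps^2\le L^2/n\qquad\text{and}\qquad\E|\tilde q_i-q_i|\le\big(\E|\tilde q_i-q_i|^2\big)^{1/2}\le1/\sqrt p.
\end{equation}
Taking expectations in \eqref{eq:path} proves \eqref{eq:var}.\qed

\section{Choice of the regularization and oracle inequality}\label{sec:GL}

Fix a finite set $\Lambda\subset(0,\infty)$. In this section, $\eps$ and $\eta$ range over $\Lambda$. The Goldenshluger--Lepski rule of \cite{BCP} selects a minimizer $\hat\eps$ of $B(\eps)+3V(\eps)$, where
\begin{align*}
V(\eps)&=\frac{8b_1L_{\rho,\eps}^2}{\eps^2n}+\frac{2L_{\rho,\eps}}{\eps}\bigg(\sqrt{\frac{b_2N}{p}}+\rho(N+\sqrt N)\bigg),\\
B(\eps)&=\max_{\eta\le\eps}\big[\,|\hat r^\eps-\hat r^\eta|^2-3V(\eta)\big]_+ .
\end{align*}
Let $r^0$ be any minimizer of $\E_{q\sim\P}W_0(\cdot,q)$ over $\Sr$, and define the approximation error
\[
D(\eps)=\max\Big(\max_{\eta\le\eps}|r^\eta-r^\eps|,\ |r^\eps-r^0|\Big).
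\]

\begin{thm}\label{th:oracle}
Let $b_1\ge1$ and $b_2>0$. With probability at least $1-|\Lambda|e^{-8b_1}-n2^Ne^{-Nb_2}$,
\begin{equation}\label{eq:oracle}
|\hat r^{\hat\eps}-r^0|\le(1+2\sqrt3)\min_{\eps\in\Lambda}\big\{D(\eps)+\sqrt{V(\eps)}\big\}.
\end{equation}
\end{thm}

\begin{rmq}
Theorem 4.1 of \cite{BCP} asserts \eqref{eq:oracle} with the smaller probability
\[
1-|\Lambda|\big(e^{-(\sqrt{b_1}-1)^2}+n2^Ne^{-Nb_2}\big),
\]
under conditions that imply $b_1>1$ and $b_2>0$. It is thus contained in Theorem \ref{th:oracle}.
\end{rmq}

\begin{proof}
Proposition \ref{prop:conc} bounds the two random terms of \eqref{eq:path}. It shows that, with the stated probability, $|\hat r^\eps-r^\eps|^2\le V(\eps)$ for all $\eps\in\Lambda$. On this event we argue as in \cite{LM}.

Fix $\eps$. For $\eta\le\eps$, the triangle inequality through $r^\eps$ and $r^\eta$ gives $|\hat r^\eps-\hat r^\eta|^2\le3\big(V(\eps)+D(\eps)^2+V(\eta)\big)$. Hence $B(\eps)\le3V(\eps)+3D(\eps)^2$. By the definitions of $B$ and $\hat\eps$, and since $B,V\ge0$,
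\begin{align*}
|\hat r^{\hat\eps}-\hat r^\eps|^2
&\le B(\max(\eps,\hat\eps))+3V(\min(\eps,\hat\eps))\\
&\le(B+3V)(\eps)+(B+3V)(\hat\eps)\le2(B+3V)(\eps)\le12V(\eps)+6D(\eps)^2.
\end{align*}
Thus $|\hat r^{\hat\eps}-\hat r^\eps|\le2\sqrt3\,\big(D(\eps)+\sqrt{V(\eps)}\big)$. Adding $|\hat r^\eps-r^0|\le D(\eps)+\sqrt{V(\eps)}$ gives \eqref{eq:oracle}.
\end{proof}

\section{Conclusion and perspectives}\label{sec:concl}

Both theorems follow from \eqref{eq:path}, which reduces the error of the barycenter to errors of sample means. The argument never uses the term $2\eps\log N$ in \eqref{eq:L}, which we kept only for comparison with \cite{BCP}. We have not examined whether the smaller constants are accurate enough to replace the Monte Carlo calibration of $V$ used in the experiments of that paper.

\appendix

\section{Expansion of the transport cost -- Proof of Lemma \ref{lem:key}}\label{app:lemma}

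For positive probability vectors $a,b$, let $\KL(a|b)=\sum_ja_j\log(a_j/b_j)$. Pinsker's inequality \cite[Theorem 4.19]{BLM} states that $\KL(a|b)\ge\frac12|a-b|_1^2$. If the entries of $x\in\R^N$ sum to zero, then its positive and negative parts both have mass $|x|_1/2$, so
\begin{equation}\label{eq:zero}
|x|^2\le\tfrac12|x|_1^2=2\Big(\max_{A\subset\{1,\dots,N\}}\sum_{m\in A}x_m\Big)^2.
\end{equation}

\paragraph{The maps $f$ and $g$.}
Let $r,q\in\Sr$. By strict convexity, \eqref{eq:W} has a unique minimizer $U$. Its entries are positive: otherwise a small step towards the positive coupling $rq^T$ would lower the objective, since $x\log x$ has slope $-\infty$ at $0$. The Lagrange multiplier rule then gives $f,g\in\R^N$ and $c\in\R$ with
\begin{equation}\label{eq:lagr}
C_{m\ell}+\eps\log U_{m\ell}=f_m+g_\ell+c\qquad\text{for all }m,\ell.
\end{equation}
Fix an index $k$ attaining the minimum in \eqref{eq:L}, and normalize by $f_k=g_k=0$. This determines $f$ and $g$ as continuous functions of $U$.

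By \eqref{eq:lagr}, $U_{m\ell}=U_{k\ell}\,e^{(f_m+C_{k\ell}-C_{m\ell})/\eps}$. Summing over $\ell$ shows that $|f_m-\eps\log(r_m/r_k)|\le d_{mk}$. Hence $|f_m|\le d_{mk}-\eps\log\rho$, and $|f|\le L$. As $C$ is symmetric, the same argument on columns gives $|g|\le L$.

\paragraph{The expansion.}
Let $U'$ be the minimizer for $(r',q')$. With entrywise logarithms, $W_\eps(r,q)=\langle C+\eps\log U,U\rangle$ and $W_\eps(r',q')=\langle C+\eps\log U,U'\rangle+\eps\KL(U'|U)$. Subtracting and using \eqref{eq:lagr}, we get
\begin{equation}\label{eq:identity}
W_\eps(r',q')-W_\eps(r,q)=\langle f,r'-r\rangle+\langle g,q'-q\rangle+\eps\KL(U'|U).
\end{equation}
This proves \eqref{eq:key}, because $\KL(U'|U)\ge\frac12|U'-U|_1^2\ge\frac12|r'-r|_1^2\ge|r'-r|^2$ by Pinsker's inequality and \eqref{eq:zero}. Adding \eqref{eq:identity} to its reverse also gives $\eps|U'-U|_1^2\le2L(|r'-r|+|q'-q|)$. So $U$, $f$ and $g$ are continuous in $(r,q)$.

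\paragraph{The optimality condition.}
Let $r_t=r+t(s-r)$ for $0<t\le1$. The minimality of $r$, and \eqref{eq:key} applied from $(r_t,q)$ to $(r,q)$, give
\[
0\le\E_{q\sim\Q}\big[W_\eps(r_t,q)-W_\eps(r,q)\big]\le t\,\langle\E_{q\sim\Q}f(r_t,q),s-r\rangle.
\]
Divide by $t$ and let $t\to0$. Since $f$ is bounded and continuous, \eqref{eq:opt} follows.\qed

\section{Concentration of the sample means}\label{app:conc}

We use the bounded differences inequality \cite[Theorem 6.2]{BLM}. If $Y$ is a function of $\nu$ independent variables, and changing one of them changes $Y$ by at most $a/\nu$, then for $t>0$,
\begin{equation}\label{eq:bd}
\Pr(Y>\E Y+t)\le e^{-2\nu t^2/a^2}.
\end{equation}

\begin{proposition}\label{prop:conc}
Let $b_1\ge1$ and $b_2>0$. With probability at least $1-|\Lambda|e^{-8b_1}-n2^Ne^{-Nb_2}$,
\[
Z_\eps^2\le25\,b_1L_{\rho,\eps}^2/n\quad\text{for all }\eps\in\Lambda,
\qquad
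|\tilde q_i-q_i|^2\le b_2N/p\quad\text{for all }i\le n.
\]
\end{proposition}

\begin{proof}
Apply \eqref{eq:bd} to $Z_\eps$ with $\nu=n$, $a=2L_{\rho,\eps}$ and $t=4L_{\rho,\eps}\sqrt{b_1/n}$. By \eqref{eq:moments}, $\E Z_\eps\le L_{\rho,\eps}\sqrt{b_1/n}$. So for each $\eps$ the first bound fails with probability at most $e^{-8b_1}$.

For the second bound we use the argument of Bretagnolle, Huber and Carol \cite[Proposition A.6.6]{VW}. If it fails for some $i$, then by \eqref{eq:zero} some set $A$ satisfies $\sum_{m\in A}(\tilde q_i-q_i)_m>\sqrt{b_2N/(2p)}$. Apply \eqref{eq:bd} conditionally on $q_i$, with $\nu=p_i$ and $a=1$. Each of these $n2^N$ events has probability at most $e^{-Nb_2}$, and a union bound concludes.
\end{proof}

\section{The position of the infimum in the constant}\label{app:example}

We show that Theorems 3.2 and 4.1 of \cite{BCP} fail with the literal value $\eps\sqrt N\log(N^2/\rho)$ of the printed constant in place of \eqref{eq:L}.

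Take the grid $\{0,1\}$ with the quadratic cost, so that $W_0(r,q)=|r_1-q_1|$. Let $\P$ be uniform on the two measures $(\frac14,\frac34)$ and $(\frac34,\frac14)$. Take $\rho\le1/32$, $n$ odd, all $p_i$ equal to $p$, $b_1=16$ and $b_2=3+\log n$. By symmetry and uniqueness, $r^\eps=(\frac12,\frac12)$ for every $\eps>0$. We may take $r^0=(\frac12,\frac12)$ as well, and then $D=0$.

The literal constant is $\sqrt2\,\eps\log(4/\rho)$. With it, neither $V$ nor the right-hand side of \eqref{eq:varBCP} depends on $\eps$. Choosing $\rho$ small, then $n$ large, then $p$ large makes both smaller than $10^{-3}$. As $p\to\infty$, the first coordinate $\hat q_{i,1}$ tends to $\frac12\pm\frac14(1-2\rho)$ in probability. After increasing $p$, the event
\[
G=\big\{\,|\hat q_{i,1}-\tfrac12|\ge\tfrac15\ \text{ for all }i\,\big\}
\]
therefore has probability greater than $1/2$.

Now let $\eps\to0$. Since $|W_\eps-W_0|\le\eps\log4$, the first coordinate of $\hat r^\eps$ tends to the unique minimizer of $x\mapsto\sum_i|x-\hat q_{i,1}|$. This is the median, which is one of the $\hat q_{i,1}$. There are finitely many possible datasets, and $\sqrt2/5>1/4$. So for all small $\eps$ we have $|\hat r^\eps-r^\eps|\ge1/4$ on $G$. Hence $\E|\hat r^\eps-r^\eps|^2\ge1/32>10^{-3}$, and the variance bound fails.

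For $\Lambda=\{\eps,2\eps\}$, the conditions of \cite[Theorem 4.1]{BCP} read $b_1>1$ and $b_2>\log2+\frac12\log n$, and they hold. That theorem would give $|\hat r^{\hat\eps}-r^0|\le(1+2\sqrt3)10^{-3/2}<1/4$ with probability at least $1-2(e^{-9}+4e^{-6})>1/2$. For small $\eps$ this event is disjoint from $G$, which is a contradiction.

\end{document}
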